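\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}

\title{\bf A $5/4$ Upper Bound on the Inefficiency Ratio of Stable Equilibria in Load Balancing Games on Identical Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the inefficiency ratio of stable equilibria in load balancing games on identical machines is at most $5/4$, for any number of machines and arbitrary positive job weights. The best previous upper bound was $4/3$, due to Mamageishvili and Penna, and our result halves the gap to their lower bound of $7/6$. In scheduling terms, every allocation that minimizes the $L_2$-norm of the loads on identical machines has makespan at most $5/4$ times the optimum.
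\end{abstract}

\section{Introduction}

In a load balancing game each job belongs to a selfish player, who places it on one of several identical machines and wants that machine to be lightly loaded. The system as a whole is judged by its \emph{makespan}, the largest load of a machine. An allocation in which no player gains by moving is a \emph{Nash equilibrium}. The same game may have equilibria of optimal makespan and equilibria almost twice as bad, so it matters which ones the players are likely to reach.

Asadpour and Saberi~\cite{AS} proposed to consider only the equilibria that are most stable under noise, namely those minimizing the potential of the game. The worst-case loss at these equilibria is the \emph{inefficiency ratio of stable equilibria (IRSE)}. In load balancing the potential is the sum of the squared loads, so determining the IRSE amounts to a scheduling question:
\begin{quote}
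\emph{How far from optimal can the makespan be when the load vector has the smallest possible $L_2$-norm?}
\end{quote}
The first bounds were $19/18\le IRSE\le 3/2$ \cite{AS}, where the lower bound comes from an instance of Alon et al.~\cite{AAWY}. Mamageishvili and Penna~\cite{MP} narrowed this to $7/6\le IRSE\le 4/3$ and conjectured that $7/6$ is the right value. To our knowledge, these are still the best bounds. In Section~\ref{sec:upper} we lower the upper bound to $5/4$.

\subsection{Significance of the result and related work}

The two standard measures of inefficiency are the \emph{price of anarchy}~\cite{KP}, which looks at the worst equilibrium, and the \emph{price of stability}~\cite{ADKTWR}, which looks at the best one. For pure equilibria on $m$ identical machines they equal $2-\frac{2}{m+1}$ and $1$, respectively~\cite{V}. The IRSE lies between them, and it is also called the potential-optimal price of anarchy~\cite{KM}. Together with \cite{MP}, our result gives
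\[
7/6\le IRSE\le 5/4 .
\]
Stable equilibria therefore lose at most $25\%$ in makespan. For $m\ge5$ this is better than the worst-case ratio $\frac43-\frac1{3m}$ of the longest-processing-time rule~\cite{G}.

Our starting point is the proof in \cite{MP}. It uses a reassignment on three machines to show that one heavily overloaded machine forces big jobs onto all the others. Lemma~\ref{le:big} below is a version of that statement, obtained from the same reassignment. When the overload exceeds $1/3$, an optimal allocation has at most two big jobs per machine, and counting them gives a contradiction. Below $1/3$ three big jobs may fit together, and this count fails.

We replace the count by several scoring functions, known in bin packing as dual feasible functions (see Fekete and Schepers~\cite{FS}), with thresholds adapted to the equilibrium. The existence of an allocation of small makespan then guarantees machines of a specific shape. We combine the jobs of such machines with those of the overloaded one and decrease the potential.

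\section{Preliminaries}\label{sec:prelim}

There are $m$ identical machines and finitely many jobs of positive weight. An \emph{allocation} puts each job on one machine, and the \emph{load} $l_i$ is the total weight on machine $i$. A \emph{potential optimum} is an allocation minimizing $\sum_i l_i^2$. The IRSE is the supremum, over all instances and all their potential optima, of the makespan divided by the minimum makespan.

Throughout, we scale the weights so that the minimum makespan is $1$, and we fix a potential optimum. The \emph{excess} of machine $i$ is $e_i=l_i-1$. Since the total weight is fixed, our allocation also minimizes $\sum_i e_i^2$. A \emph{bundle} is a possibly empty set of jobs from one machine. We use the same symbol for a job or bundle and for its weight, and we write $x_+=\max\{x,0\}$.

The first tool is the swap condition, also used in \cite{MP}. If two different machines are split into bundles as $l_i=x+y$ and $l_j=x'+y'$, then
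\begin{equation}\label{eq:swap}
x<x'\quad\Longrightarrow\quad y\ge y' ,
\end{equation}
because exchanging $x$ and $x'$ changes the potential by $2(x'-x)(y-y')$.

The second tool allows us to set jobs aside. A \emph{move} selects some machines, \emph{discards} some bundles from them, and redistributes their other jobs among them. Its \emph{cost} is the change in the sum of the squared excesses of these machines, plus $z^2$ for each discarded bundle $z$.

\begin{lemma}\label{le:move}
Every move has nonnegative cost. Moreover, every nonempty bundle $z$ on machine $i$ satisfies $z>e_i$.
\end{lemma}

\begin{proof}
After the move, put the discarded bundles back one at a time, each on a currently least loaded machine among all $m$. While a nonempty bundle $z$ is missing, the total load is less than $m$. The receiving machine thus has negative excess, and $\sum_i e_i^2$ grows by less than $z^2$. By optimality the cost is nonnegative, and it is positive if a nonempty bundle was discarded. Discarding only $z$ gives $(e_i-z)^2+z^2>e_i^2$, that is, $z>e_i$.
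\end{proof}

The third tool uses the allocation of makespan $1$. A \emph{score of capacity $N$} assigns a nonnegative number to each job weight so that any set of jobs of total weight at most $1$ has total score at most $N$. The score of a machine is the total score of its jobs. In every allocation, \emph{the average score of a machine is at most $N$}. For example,
\[
v_N(x)=\lceil (N+1)x\rceil-1
\]
has capacity $N$ for each positive integer $N$, since it is an integer smaller than $(N+1)x$.

\section{Improved upper bound}\label{sec:upper}

\begin{theorem}\label{th:main}
On any number of identical machines, every potential optimum has makespan at most $5/4$ times the minimum makespan. That is, $IRSE\le 5/4$.
\end{theorem}

\begin{proof}
Let machine $1$ have the largest excess $\alpha$, and suppose that $\alpha>1/4$. Let $s$ be its lightest job and $B$ the bundle of its other jobs. No job weighs more than $1$, so $B$ is nonempty. By Lemma~\ref{le:move} we can write
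\begin{equation}\label{eq:setup}
s=\alpha+\beta,\qquad B=1-\beta,\qquad \beta>0,\qquad \alpha+2\beta\le1 ,
\end{equation}
where the last inequality is $s\le B$. Call a job \emph{big} if it weighs at least $\alpha$, and \emph{small} otherwise. We use three lemmas, proved in the following subsections under the same assumptions.

\begin{lemma}\label{le:big}
Let $Z$ be a possibly empty bundle of big jobs on a machine $i\ne1$. If $Z<s$, then the other big jobs on $i$ have total weight at least $B$.
\end{lemma}

\begin{lemma}\label{le:low}
We have $s\ge3/8$.
\end{lemma}

\begin{lemma}\label{le:high}
We have $s\le1/2$.
\end{lemma}

By Lemma~\ref{le:high}, $\beta<1/4$ and $B>3/4$. Give small jobs score $0$. Give a big job score $1$ if it is lighter than $3/8$, score $2$ if it lies in $[3/8,3/4]$, and score $4$ if it is heavier. This score has capacity $4$. Indeed, a set of weight at most $1$ has at most three big jobs, a job of score $4$ leaves no room for another big job, and neither do two jobs of score $2$.

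Consider a machine $i\neq1$. If it has at most two big jobs, then by Lemma~\ref{le:big} it has a job of weight at least $B$, or two jobs of weight at least $s\ge3/8$. If it has exactly three, then either all weigh at least $s$ or two of them total at least $B$, so one has score at least $2$. In these cases, and trivially with four or more big jobs, the machine has score at least $4$. Machine $1$ has score at least $6$, since either $B$ is a single job or there are at least three jobs of weight at least $3/8$. The average score exceeds $4$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{le:big}}

Comparing a machine $i\ne1$ with machine $1$ in \eqref{eq:swap} gives, for every bundle $X$ on $i$,
\begin{equation}\label{eq:gap}
X<s\quad\Longrightarrow\quad l_i-X\ge B .
\end{equation}
A \emph{splitting} of a machine $M\ne1$ is a partition of its jobs into a single job $\theta$ and two bundles $X,Y$ with $X<s\le\theta+X$. For a splitting we put
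\[
\gamma=\theta-\alpha,\qquad a=\theta+Y-B,\qquad b=\theta+X-s .
\]
Then $b\ge0$, $a\ge0$ by \eqref{eq:gap}, and $e_M=a+b-\gamma$. The \emph{basic exchange} takes $\theta$ out and refills machines $1$ and $M$ with $B+X$ and $s+Y$. Their excesses become $b-\gamma$ and $a-\gamma$. Before $\theta$ is placed again, the cost is
\begin{equation}\label{eq:basic}
(b-\gamma)^2+(a-\gamma)^2-\alpha^2-(a+b-\gamma)^2=2\theta\gamma-2ab-\theta^2 .
\end{equation}
Discarding $\theta$ shows that $\theta\gamma\ge ab\ge0$. Thus $\gamma\ge0$, and the job $\theta$ of every splitting is big.

Now add the small jobs of machine $i$ to $Z$ one at a time. The total never reaches $s$, since otherwise we would obtain a splitting with a small job $\theta$. Applying \eqref{eq:gap} to the final bundle proves Lemma~\ref{le:big}. \qed

\medskip
We shall use the following consequence twice.

\begin{lemma}\label{le:third}
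If $s>1/3$ and $\beta<1/3$, then some machine $M\ne1$ has no job heavier than $2/3$, and its big jobs of weight at most $1/3$ total at least $s$.
\end{lemma}

\begin{proof}
Machine $1$ has $v_2$-score at least $3$, so some machine $M$ has $v_2$-score at most $1$. The jobs heavier than $1/3$ on $M$ total at most $2/3<B$. Apply Lemma~\ref{le:big} to its remaining big jobs.
\end{proof}

\subsection{Proof of Lemma~\ref{le:low}}

Suppose that $s<3/8$. Then $\beta<1/8$, $\alpha>2\beta$ and $B>7/8$. We find two machines, each with a pair of big jobs, and regroup these pairs to make room for $s$.

\paragraph{Finding the machines.}
For $c\in[\frac12-\beta,\frac12-\frac\beta2]$ consider the score
\[
\begin{array}{c|cccccc}
\text{weight}&(0,\alpha)&[\alpha,s)&[s,c)&[c,1-c]&(1-c,\frac34]&(\frac34,1]\\ \hline
\text{score}&0&3&4&6&8&12
\end{array}
\]
It has capacity $12$. To see this, take a set of weight at most $1$. A job of score $12$ excludes other big jobs. With two big jobs, if one exceeds $1-c$ then the other is below $c$. With three big jobs, all are below $1/2$, and if one is at least $c$ then the other two are below $s$, because $c+s+\alpha\ge\frac12+2\alpha>1$.

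Leave the job $s$ out of machine $1$ for the moment. The conclusion of Lemma~\ref{le:big} then holds for machine $1$ too. A machine with one big job, or with two of which one is below $s$, has a job of weight at least $B$ and score $12$. On a machine with three big jobs, either all are at least $s$ or one is at least $B/2\ge c$, so the score is at least $12$. The same holds with four or more big jobs. Hence a machine $i$ of score below $12$ has exactly two big jobs $x_i,y_i$, where
\[
s\le x_i<c\le y_i\le1-c,\qquad x_i+y_i\ge B .
\]
Call such a machine \emph{$c$-short}. Its score is $10$. Since the omitted job $s$ has score $4$, \emph{there are at least two $c$-short machines}.

For a $c$-short machine let $\delta_i=1-x_i-y_i$. Let $\sigma_i$ be the total weight of its small jobs if $i\ne1$, and put $\sigma_1=s$. Then
\begin{equation}\label{eq:short}
0<\delta_i\le\beta,\qquad c-\delta_i\le x_i<c,\qquad e_i=\sigma_i-\delta_i .
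\end{equation}

\paragraph{The move.}
Let $i\ne1$ and $j\ne i$ be short machines, possibly for different values of $c$. Put $H=1-x_i-x_j$ and $D=\delta_i+\delta_j\in(0,2\beta]$.
\begin{enumerate}
\item Place $s,x_i,x_j$ on machine $j$, and $y_i,y_j$ on machine $i$.
\item Discard the small jobs of $i$ individually. If $j\ne1$, send the small jobs of $j$ to machine $1$.
\end{enumerate}
Let $\hat\sigma=\min\{\sigma_i,\alpha\}$. The discarded jobs cost at most $\hat\sigma\sigma_i$, so the cost of the move is at most
\[
(s-H)^2+(H-D)^2-\alpha^2+\bigl[\hat\sigma\sigma_i-(\sigma_i-\delta_i)^2\bigr]+\bigl[(\sigma_j-\beta)^2-(\sigma_j-\delta_j)^2\bigr].
\]
This is also correct for $j=1$, where $\delta_j=\beta$ and the last bracket vanishes. The first bracket is at most $2\hat\sigma\delta_i-\delta_i^2$: equality holds if $\sigma_i\le\alpha$, and otherwise the bracket minus this bound is $(\sigma_i-\alpha)(2\delta_i-\sigma_i)<0$. Expanding and applying Lemma~\ref{le:move}, we obtain
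\[
(H-\delta_i)(H-\delta_j)-s(H-\beta)+\hat\sigma\delta_i-\sigma_j(\beta-\delta_j)\ge0 .
\]
Put $\xi=H-2\beta$ and bound the first product by $(H-D/2)^2$. For every $\lambda$ with $\hat\sigma\le\lambda\le\sigma_j$ this gives
\begin{equation}\label{eq:Q}
Q(\lambda,\xi):=\beta(3\beta-\alpha)-2\beta D+\frac{D^2}4+\lambda(D-\beta)+\xi(\xi-D+3\beta-\alpha)\ge0 .
\end{equation}

Start with two $(\frac12-\beta)$-short machines. Name them so that $j=1$ if machine $1$ is one of them, and so that $\sigma_i\le\sigma_j$ otherwise. Then $\lambda=\hat\sigma$ is allowed in \eqref{eq:Q}, and $0<\xi\le D$ by \eqref{eq:short}. There are two cases.

\paragraph{($\beta<\alpha/3$).}
The quantity $Q(\lambda,0)$ is convex in $D$. It equals $\beta(3\beta-\alpha-\lambda)<0$ at $D=0$, and $\beta(\lambda-\alpha)\le0$ at $D=2\beta$. The last term of \eqref{eq:Q} is negative, so $Q(\lambda,\xi)<0$, a contradiction.

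\paragraph{($\beta\ge\alpha/3$).}
We first find a short machine $k$ with $\sigma_k>\beta$. Here $s>1/3$, so the machine $M$ of Lemma~\ref{le:third} has two big jobs of weight at most $1/3$. Together they weigh more than $1/2$. By \eqref{eq:gap}, the rest of $M$ weighs at least $B-\frac13>\frac12$, and $l_M\ge\alpha+B>1+\beta$. So $M$ consists of two bundles $P,R$ with
\[
\tfrac12<P\le R,\qquad P+R>1+\beta .
\]
Take $c=\min\{P-\beta,\frac12-\frac\beta2\}$, and let $k$ be $c$-short. We have $k\ne M$ because $M$ has big jobs below $s$. Since $y_k\le1-c<R$, condition \eqref{eq:swap} gives $x_k+\sigma_k\ge P$. Hence $\sigma_k>P-c\ge\beta$.

If $\sigma_i\ge\beta$, keep $i,j,\lambda$, so that $\lambda\in[\beta,\alpha]$ and $0<\xi\le D$. Otherwise replace $j$ by $k$ and take $\lambda=\beta$; then $-\beta/2<\xi\le D$ by \eqref{eq:short}. In both situations
\[
\xi\le1-2s-2\beta<2\alpha-4\beta .
\]
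As $Q$ is affine in $\lambda$, it suffices to show that $Q(\beta,\xi)<0$, and that $Q(\alpha,\xi)<0$ when $\xi>0$.

If $\xi\ge0$, the last term of \eqref{eq:Q} is at most $\beta\xi$. Averaging the two upper bounds on $\xi$ gives $\xi<D/2+\alpha-2\beta$, and therefore
\[
Q(\beta,\xi)\le\beta(2\beta-\alpha)-\beta D+\frac{D^2}4+\beta\xi<\frac{D(D-2\beta)}4\le0 .
\]
In particular $Q(\beta,0)<0$. Negative values of $\xi$ are covered by convexity, since
\[
Q(\beta,-\beta/2)=\frac{\beta(3\beta-2\alpha)+D(D-2\beta)}4<0 .
\]
Finally let $\xi>0$. From $\alpha\le3\beta$ we get $\xi<\alpha-\beta$, and also $\xi\le\frac14D+\frac34(2\alpha-4\beta)\le\frac14D+\alpha-\frac32\beta$. The first of these makes the last term of \eqref{eq:Q} smaller than $\xi(2\beta-D)$. Thus
\[
Q(\alpha,\xi)<(2\beta-D)\Bigl(\xi-\frac D4-\alpha+\frac{3\beta}2\Bigr)\le0 .
\]
This contradicts \eqref{eq:Q} and proves Lemma~\ref{le:low}. \qed

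\subsection{Proof of Lemma~\ref{le:high}}

Suppose that $s>1/2$. Then $3s>1+\alpha$, so $B$ is a single job. Call a job \emph{huge} if it weighs at least $s$. No machine has five big jobs, since $5\alpha>1+\alpha$. By Lemma~\ref{le:big}, a machine without a job of weight at least $B$ has one of the following forms:
\begin{itemize}
\item[(F1)] two huge jobs;
\item[(F2)] one huge job and at least two other big jobs;
\item[(F3)] no huge job, and three or four big jobs. If there are three, any two of them total at least $B$.
\end{itemize}
Our scores will be at least the capacity on all these machines. The machines of low score will have the following shape. A \emph{$\tau$-host} is a machine $j\ne1$ with a job $y\in[B,1-\tau]$ such that the heaviest other job $u$ satisfies $y+u\le1$, and all remaining jobs weigh at most $\tau$. We put $u=0$ if $y$ is alone.

We first bound the cost of bringing a job to a host. A \emph{hole of depth $h$} is another machine which, during a move, has excess $-h<0$. Putting a bundle $z$ there instead of discarding it lowers the cost by $2hz$. Using depth $0$ just means discarding.

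\begin{lemma}\label{le:replace}
Replace the job $u$ of a $\tau$-host $j$ by a job of weight $u+t$, where $t\ge0$. By discarding at most one more job of $j$, we can make the contribution of $j$ and of that job to the cost at most
\[
t^2+2\min\{t,\beta-u\}(\tau-t)_+\ \le\ \varphi(t):=t^2+2t(\tau-t)_+ .
\]
Using a hole of depth $h$, we can make it at most $t^2+2t(\tau-t-h)_+$.
\end{lemma}

\begin{proof}
If $e_j\le0$, the replacement costs at most $t^2$. Otherwise $j$ has a job $z\le\tau$ besides $y$ and $u$. Put $g=z-e_j$. Then $g>0$ by Lemma~\ref{le:move}, and $g\le1-y-u\le\beta-u$. If $g\ge t+h$, keep $z$, at cost $t^2+2t(z-g)$. If $g<t+h$, remove $z$, at cost $t^2+2g(z-t)-2hz$. The latter is at most $t^2$ if $z\le t$, and at most $t^2+2t(z-t-h)$ otherwise. This proves the bound with a hole. For $h=0$ the two costs are at most $t^2+2\min\{t,g\}(\tau-t)_+$, which proves the first bound.
\end{proof}

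Now fix a splitting of a machine $M$ and a host $j\ne M$. After the basic exchange, put $\theta$ on $j$, possibly discarding bundles of $j$ or using a hole. We say that this \emph{saves $K$} if its additional cost is at most $\theta^2-2K$. By \eqref{eq:basic} and Lemma~\ref{le:move}, every saving satisfies
\begin{equation}\label{eq:save}
K+ab\le\theta\gamma .
\end{equation}
The basic exchange leaves holes of depths $(\gamma-a)_+$ and $(\gamma-b)_+$. The larger depth $h$ satisfies
\begin{equation}\label{eq:hole}
h\le\gamma,\qquad ab\ge(\gamma-h)^2 .
\end{equation}

\begin{lemma}\label{le:insert}
Let $j\ne M$ be a $\tau$-host, and let $\theta>\tau$.
\begin{itemize}
\item[(i)] If $\theta\le2\tau$ and $u\le\tau$, we can save $(\theta-\tau)^2$.
\item[(ii)] If $\theta\ge2\tau$ and $u\le\theta-\tau$, then with a hole of depth $h\le\tau$ we can save $\tau(\theta-\tau)+h\tau/2$.
\item[(iii)] If $\theta-\tau<u\le\theta$ and $u\ge2\gamma$, then $u^2+\tau^2>1/16$.
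\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $u\le\tau$. Merge the jobs of $j$ other than $y$ into bundles $z_1\ge z_2\ge\cdots$ of weight at most $\tau$, until no two can be merged. (Use one empty bundle if there are no such jobs.) Let $d_k=z_1+\dots+z_k-e_j$. These numbers are positive, and the last one is $1-y\ge\tau$. Adding $\theta$ and discarding the first $k$ bundles saves $K_k$, where
\[
K_1=d_1(\theta-z_1),\qquad K_k=K_{k-1}+z_k(\theta-d_k).
\]
Let $\mu=\min\{\tau,\theta-\tau\}$ and stop at the first $k$ with $d_k\ge\mu$. We claim that $K_k\ge\mu(\theta-\tau)$. This is clear for $k=1$. For $k>1$ the recurrence gives $K_{k-1}\ge d_{k-1}(\theta-\tau)$. Also $\mu-d_{k-1}\le z_k\le\theta-\mu$, so by concavity
\[
z_k(\theta-d_{k-1}-z_k)\ge(\mu-d_{k-1})(\theta-\mu)\ge(\mu-d_{k-1})(\theta-\tau).
\]
This proves the claim and (i). For (ii), if $z_1\ge\tau/2$ we put $z_1$ in the hole. Otherwise $z_1$ is the only bundle, and $K_1\ge\tau(\theta-\tau/2)$ is already enough.

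If $\tau<u\le\theta-\tau$, replace $u$ by $\theta$ and put $u$ in the hole. By Lemma~\ref{le:replace} this saves $u(\theta-u)+hu$, which completes (ii).

For (iii), do the same with the deeper hole. Since $\varphi(\theta-u)\le\tau^2$, we save $(\theta^2-u^2-\tau^2)/2+hu$. By \eqref{eq:hole}, $ab+hu\ge(\gamma-h)^2+2\gamma h\ge\gamma^2$. So \eqref{eq:save} gives $u^2+\tau^2\ge\alpha^2+\gamma^2>1/16$.
\end{proof}

We now distinguish two cases according to $\beta$.

\subsubsection*{The case $\beta<1/3$}

The machine $M$ of Lemma~\ref{le:third} has a splitting with $1/4<\theta\le1/3$. Use the score $v_8$. A big job has score at least $2$, a job above $1/3$ at least $3$, a huge job at least $4$, and a job of weight at least $B>2/3$ at least $6$. So machine $1$ has score at least $10$, and machines of the forms (F1)--(F3) have score at least $8$. (In (F3) with three big jobs, the two heaviest exceed $1/3$.)

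Some machine $j$ has score at most $7$, and hence has a job $y\ge B$. In particular $j\ne M$. Its score forces $y\le8/9$ and allows at most one other job above $1/9$. If there is such a job, it is at most $2/9$ and $y\le7/9$. Thus $j$ is a $\tau$-host for $\tau=1/9$, with $u\le2/9$.

If $u>\theta-1/9$, then $u>2\theta-\frac12>2\gamma$. Lemma~\ref{le:insert}(iii) is contradicted by $u^2+\tau^2\le5/81$. If $u\le\theta-1/9$, then Lemma~\ref{le:insert}(ii), \eqref{eq:save} and \eqref{eq:hole} give, with $h\le\gamma<1/12$,
\[
\theta\gamma\ge\tau(\theta-\tau)+\frac{h\tau}2+(\gamma-h)^2\ge\tau(\theta-\tau)+\frac{\gamma\tau}2-\frac{\tau^2}{16}.
\]
Since $\gamma<\theta-\frac14$, it follows that $\theta^2-\frac5{12}\theta+\frac{35}{1296}>0$. This convex function is negative at both $\theta=1/4$ and $\theta=1/3$, a contradiction.

\subsubsection*{The case $\beta\ge1/3$}

By \eqref{eq:setup} we now have
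\begin{equation}\label{eq:ranges}
\alpha\le\tfrac13,\qquad \beta<\tfrac38,\qquad \tfrac7{12}<s\le\tfrac{1+\alpha}2\le B\le\tfrac23,\qquad B>\tfrac58 .
\end{equation}
There are at most $m$ huge jobs and machine $1$ has two, so some machine has the form (F3). For each such machine, with big jobs $w_1\le w_2\le\cdots$, choose
\[
(\theta,X)=\begin{cases}
(w_1,w_2)&\text{if there are three big jobs,}\\
(w_1,w_4)&\text{if there are four and } w_2+w_3<s,\\
(w_3,w_4)&\text{if there are four and } w_2+w_3\ge s,
\end{cases}
\]
and let $Y$ be the rest of the machine. In the first two lines $\theta+X\ge B$ by Lemma~\ref{le:big}. In the third, $\theta+X\ge s$ and $\theta\ge s/2>2/7$. So each choice is a splitting. Moreover $\theta\le X\le Y$; with four big jobs this follows from $w_4\le1-2\alpha<2\alpha\le Y$. From now on, $M$ is a machine of the form (F3) whose $\theta$ is smallest, and $(\theta,X,Y)$ is its splitting.

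Put $c=\min\{\theta,2/7\}$ and $\tau=1-3c$. Then $1/7\le\tau<1/4<c\le2\tau$. Consider the score
\[
\begin{array}{c|cccccc}
\text{weight}&(0,\tau]&(\tau,c)&[c,s)&[s,1-c]&(1-c,1-\tau)&[1-\tau,1]\\ \hline
\text{score}&0&1&2&4&5&6
\end{array}
\]
It has capacity $6$. Indeed, two jobs of score $1$ weigh more than $c$. So a set without huge jobs weighs more than $\tau$, at least $c$, more than $c+\tau$, or more than $3c+\tau=1$, if its score is at least $1$, $2$, $3$ or $7$, respectively. The first three bounds exclude a total score of $7$ or more together with a job of score $6$, $5$ or $4$; for the last of these, note that $s+c+\tau\ge s+\frac37>1$.

Machine $1$ has score $8$. Every big job has score at least $1$, so the forms (F1) and (F2) have score at least $6$. So does (F3), by the choice of $M$. Hence there is a machine of score at most $5$, and every such machine has a job $y\ge B$. The table shows that it is a $\tau$-host with $u<c\le\theta$. In the rest of the proof, ``host'' means a machine of score at most $5$.

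\paragraph{Step 1: every host has $u>1/5$, and also $u>\theta-1/7$ if $\theta\ge2/7$.}
First let $\theta<2/7$, so that $\tau=1-3\theta$. If $u\le1/7$, apply Lemma~\ref{le:insert}(i) with $1/7$ in place of $\tau$. We save $(\theta-\frac17)^2>\theta(\theta-\frac14)$. If $1/7<u\le1/5$, replace $u$ by $\theta$ and discard $u$. Apply Lemma~\ref{le:replace} with $\tau'=\min\{\tau,1/5\}$ in place of $\tau$. Since $\theta-\tau'<1/7$, we save
\[
(\theta-u)\min\{u,\theta-\tau'\}\ge\bigl(\theta-\tfrac15\bigr)\max\bigl\{\theta-\tfrac15,\,4\theta-1\bigr\}\ge\theta\bigl(\theta-\tfrac14\bigr).
\]
For the last inequality, use the first entry of the maximum if $\theta\le4/15$ and the second otherwise. Both savings exceed $\theta\gamma$, contrary to \eqref{eq:save}.

Now let $\theta\ge2/7$, so that $\tau=1/7$, and suppose that $u\le\theta-\tau$. Apply Lemma~\ref{le:insert}(ii) with the hole of depth $(\gamma-a)_+=(1-s-Y)_+<\frac5{12}-\frac27<\tau$. \emph{In this paragraph all weights are multiplied by $56$.} Inequality \eqref{eq:save} becomes
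\begin{equation}\label{eq:56}
8(\theta-8)+4(\gamma-a)_++ab\le\theta\gamma .
\end{equation}
In particular $\theta\gamma\ge8\theta-64$. As $\theta\ge16$ and $\gamma<\theta-14$, this forces $\theta>18.5$ and then $\gamma>4.5$. Hence, by \eqref{eq:ranges},
\[
b\ge2\theta-s\ge2\theta-28-\tfrac12\alpha=\tfrac32\theta+\tfrac12\gamma-28>2 .
\]
So $4(\gamma-a)_++ab\ge2(\gamma-a)+a(2\theta-s)$, and the right side increases with $a$. Substituting $a\ge2\theta-B$ and $\alpha=s+B-56$ in \eqref{eq:56} gives
\[
(s-\theta)(B-\theta)-2s+2\theta^2-50\theta+48\le0 .
\]
The left side increases with $s$, because $B>35$ and $\theta\le(56+\alpha)/3<25$. Since $s>70-B$, it is at least
\[
3(\theta-20)^2+(70-B)(B-2)-1152 .
\]
This is positive, as $(70-B)(B-2)>1154$ for $35\le B\le112/3$. We have reached a contradiction.

Back in the original scale, we have shown $u>\theta-1/7$. If $u\le1/5$, then $\theta<12/35$, and so $u>\theta-\frac17>2\theta-\frac12>2\gamma$. This contradicts Lemma~\ref{le:insert}(iii), since $\frac1{25}+\frac1{49}<\frac1{16}$. Step 1 is complete.

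\paragraph{Two further moves.}
If $\theta\ge2/7$, then by Step 1 every host has score exactly $5$. As machine $1$ has score $8$, there are at least two hosts. We choose two and name their jobs so that $u\le u'$. If $\theta<2/7$, we choose a single host with job $u$.

Let $S$ be the job $B$ if $\theta+X\ge B$, and the job $s$ otherwise. The latter can happen only if $\theta>2/7$. Put
\[
r=\theta+X-S\ge0,\qquad q=S+Y-1=e_M-r,\qquad t=X-u>0,\qquad T=t-r=S-\theta-u .
\]
The \emph{one-host move} is as follows:
\begin{enumerate}
\item Job $S$ goes from machine $1$ to $M$, which keeps $Y$. Machine $M$ contributes $q^2-e_M^2=-r(2q+r)$ to the cost.
\item Job $X$ replaces $u$ on its host, as in Lemma~\ref{le:replace}.
\item Jobs $\theta$ and $u$ go to machine $1$, whose excess becomes $\alpha-T$.
\end{enumerate}
In the \emph{two-host move}, $\theta$ instead replaces $u'$ on the second host, and $u'$ goes to machine $1$. With
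\[
t'=\theta-u'\in(0,\tau),\qquad U=S-u-u'=t+t'-r ,
\]
its cost is at most
\begin{equation}\label{eq:two}
U^2-2\alpha U-r(2q+r)+t^2+2t(\tau-t-h)_++\varphi(t'),
\end{equation}
where the first host uses $M$ as a hole of depth $h=(-q)_+$. We show that one of the two moves has negative cost.

\paragraph{Step 2: $S=s$.}
Here $\tau=1/7$ and $\theta+X<B$, so $Y\ge s$ by \eqref{eq:gap}. Thus $q\ge2s-1>\tau$. Also $0<U<\frac23-\frac25=\frac4{15}$ and $t'\le t<\frac23-\frac27-\frac15<\frac43\tau$. On $[0,\frac43\tau]$ we have $\varphi(x)\le2\tau x-x^2/2$, so $\varphi(t)+\varphi(t')\le2\tau(U+r)-U^2/4$. Hence \eqref{eq:two} is at most
\[
U\bigl(\tfrac34U-2\alpha+2\tau\bigr)<U\bigl(\tfrac15-\tfrac12+\tfrac27\bigr)<0 .
\]

\medskip
From now on $S=B$. Put $d=\beta-u\in(0,7/40)$. From $q=Y-\beta$ and $\theta\le X\le Y$ we get
\begin{equation}\label{eq:q}
q\ge X-\beta=t-d,\qquad q\ge\frac{r+1-3\beta}2>\frac r2-\frac1{16}.
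\end{equation}
The first inequality implies
\begin{equation}\label{eq:tr}
t^2-r(2q+r)\le T^2+2r(d-r),
\end{equation}
with equality if $X=Y$.

\paragraph{Step 3: $S=B$ and $T\ge1/20$.}
This step includes all cases with $\theta<2/7$, for then $T>\frac58-\frac47>\frac1{20}$. By Lemma~\ref{le:replace} and \eqref{eq:tr}, half the cost of the one-host move is at most
\begin{equation}\label{eq:one}
-T(\alpha-T)+r(d-r)+d(\tau-t)_+ .
\end{equation}
\begin{description}
\item[($t\ge\tau$).] We have $T>d/4$. By Step 1 and $\beta\ge1/3$,
\[
\alpha-T=\alpha+\beta+\theta+u-1>\beta-\tfrac3{10}\ge\tfrac14\bigl(\beta-\tfrac15\bigr)>\tfrac14d .
\]
The numbers $T$ and $\alpha-T$ have sum $\alpha>5d/4$. So their product exceeds $d^2/4\ge r(d-r)$, and \eqref{eq:one} is negative.

\item[($t<\tau$ and $\theta<2/7$).] By \eqref{eq:setup}, $d\le T+\gamma$. Also $T<\tau=1-3\theta<\alpha-3\gamma$. Therefore \eqref{eq:one} is at most
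\[
-T(\alpha-T)+d(\tau-T)<-T(\alpha-T)+(T+\gamma)(\alpha-3\gamma-T)=\gamma(\alpha-4T-3\gamma).
\]
Since $T\ge\frac{1+\alpha}2-2\theta$, the last factor is at most $2\alpha+5\theta-2\le7\theta-2<0$. The cost is negative.

\item[($t<\tau$ and $\theta\ge2/7$).] Here $\varphi(t)\le1/49$, and \eqref{eq:q} gives $-r(2q+r)\le r/8-2r^2\le1/512$. As in the first case, $\alpha-T>0$. The cost is thus at most
\[
\bigl(\alpha-\tfrac1{20}\bigr)^2-\alpha^2+\tfrac1{49}+\tfrac1{512}<-\tfrac9{400}+\tfrac1{49}+\tfrac1{512}<0 .
\]
\end{description}

\paragraph{Step 4: $S=B$ and $T<1/20$.}
Now $\theta\ge2/7$ and $\tau=1/7$. We prove that the expression \eqref{eq:two} is negative.

We may assume $t\le\tau$. Indeed, for $t\ge\tau$ the expression depends on $X$ and $Y$ only through the left side of \eqref{eq:tr}. The right side of \eqref{eq:tr} decreases with $r$ for $r\ge\tau-T$, because $\tau-T>\frac17-\frac1{20}>\frac d2$. So \eqref{eq:two} is at most its value for the numbers $X=Y=u+\tau$. These numbers give $t=\tau$ and $r>0$, and they exceed $\theta$ by Step 1, so \eqref{eq:q} still holds.

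\emph{For the rest of this step all weights are multiplied by $56$.} Then $\tau=8$, $\alpha>14$, $B>35$, $u\le u'<16$ and $q>(r-7)/2$. Hence $3<U\le t+t'\le16$. Using
\[
\varphi(t)+\varphi(t')\le16(U+r)-\tfrac12(U+r)^2 ,
\]
we bound \eqref{eq:two} by
\begin{equation}\label{eq:last}
\tfrac12U^2-12U+r(16-U)-\tfrac32r^2+E,\qquad\text{where } E=-2rq-2t\min\{h,8-t\}.
\end{equation}
\begin{description}
\item[($U\ge4$).] We have $E\le7r-r^2$. Maximizing over $r$ bounds \eqref{eq:last} by
\[
\tfrac12U^2-12U+\tfrac1{10}(23-U)^2 .
\]
This is convex in $U$, with values $-3.9$ at $U=4$ and $-59.1$ at $U=16$.

\item[($U<4$).] We claim that $E\le2$. This is clear if $q\ge0$, so let $q=-h<0$. We have $u=B-U-u'>15$ and $\beta<21$, so $d<6$. By \eqref{eq:q}, $h\le d-t<8-t$, and thus $E=2h(r-t)$. Moreover $0<h<(7-r)/2$, while $t\ge t'$ gives $r-t\le(r-U)/2<(r-3)/2$. So either $E\le0$ or $E\le(7-r)(r-3)/2\le2$, as claimed. Maximizing over $r$ now bounds \eqref{eq:last} by
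\[
\tfrac12U^2-12U+\tfrac16(16-U)^2+2 .
\]
This is convex in $U$, with values $-4/3$ at $U=3$ and $-14$ at $U=4$.
\end{description}
Steps 2--4 give a move of negative cost in every case. This contradicts Lemma~\ref{le:move} and proves Lemma~\ref{le:high}. \qed

\section{Conclusions}

The inefficiency ratio of stable equilibria on identical machines lies between $7/6$ and $5/4$. Its exact value, and with it the conjecture of \cite{MP}, remains open. In our proof the optimal allocation enters through scores, which guarantee that certain machines are present in a potential optimum. These scores rely on the fact that at most three big jobs fit within the optimal makespan. To go below $5/4$ by this method, one would have to handle optimal allocations with four big jobs on a machine.

\end{document}
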